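# Coppice: Optimal Differentially Private Hierarchical Heavy Hitters on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical heavy hitters of a dataset on a tree are the nodes that remain heavy once the records of their selected descendants are discounted. They are difficult to release under differential privacy (DP), because one record can alter every selection above it. We determine the optimal additive error. For every tree $T$ of height $h$ without unary nodes, under a mild upper bound on $\delta$, it is

$$\Theta\Big(\frac1\varepsilon\min\Big\{\log|T|,\ \sigma\log\frac1\delta\Big\}\Big),\qquad \sigma=\max\{1,\ \log^*h-\log^*(1/\delta)\}.$$

The best previous bound was $\tilde O(\log(1/\delta)\log(h/\delta)/\varepsilon)$. Our main algorithm, `Coppice`, lets each record affect at most ten random decisions, whatever the tree and the dataset. Its error bound holds with probability one and depends on neither the number of records nor the degrees. For pure DP, we give a sparse vector technique for trees whose output probabilities telescope exactly. As applications, we release all counts of a hierarchy and build private decision tree cells with a guaranteed minimum size.

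## 1 Introduction

Network addresses, locations and the regions of a decision tree are organized in hierarchies. A list of the heavy nodes is a poor summary of such data, since one heavy leaf makes all of its ancestors heavy. *Hierarchical heavy hitters* (HHH), introduced by Cormode et al. [2003], remove this redundancy. Working upward, one selects a node when it holds at least $\tau$ records not yet claimed by a selected descendant. The selected nodes partition almost all of the data into groups of at least $\tau$ records.

Biswas et al. [2024] proposed a private HHH algorithm whose noise scale is independent of the height. It shares one noisy threshold across the tree, as in the sparse vector technique (SVT). While developing the `Lumberjack` random forest, Lebeda et al. [2026] found that its privacy proof combines two incompatible arguments. The corrected algorithm [Biswas et al., 2026] loses an additional factor of about $\log(1/\delta)$. Lebeda et al. asked whether this bound can be improved, and observed that the guarantees of SVT do not seem to carry over to trees.

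Subsequent work has concerned the easier problem of finding the heavy nodes [Bao et al., 2026; Lebeda and Wu, 2027]. There, all counts are fixed in advance and each root-to-leaf path crosses the threshold once. In the HHH problem the counts depend on earlier decisions, and a path can cross the threshold arbitrarily often.

**Contributions.** We settle the error of private HHH up to a constant factor, for each tree separately (Theorem 10).

For approximate DP, we show that the whole problem costs no more than a single interior point problem, that is, returning a value between the minimum and maximum of a list of depths (Theorem 6). The difficulty is that an interior point computation inspects records that it does not remove, and these records could be inspected again. `Coppice` prevents this by leaving them in a group too large to be overlooked later.

For pure DP, we give a one-pass algorithm that replaces the shared threshold by a partition function (Theorem 8). It is $\varepsilon$-DP with noise scale exactly $1/\varepsilon$.

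The matching lower bound is assembled from known arguments. Since $\sigma\log(1/\delta)=O(\log(h/\delta))$, our upper bound recovers the error originally claimed by Biswas et al. [2024], and it reduces the dependence on $h$ from $\log h$ to $\log^*h$.

## 2 Preliminaries

**Problem setup.** Let $T$ be a public finite rooted tree with $|T|$ nodes. Its height $h$ counts the nodes on a longest root-to-leaf path, so depths lie in $[h]=\{0,\dots,h-1\}$. A node is *below* $v$ if it is $v$ or a descendant of $v$. A dataset is a multiset of $n$ leaves, called records, and $\mathrm{count}(v)$ is the number of records below $v$. We write $\log$ for the binary logarithm, and $\log^*y$ for the number of times it must be applied to $y$ to reach a value at most $1$.

**Definition 1 (Hierarchical heavy hitters).** For a set $S$ of nodes, the *residual* $r_S(v)$ is the number of records below $v$ that are not below any proper descendant of $v$ in $S$. Given an integer threshold $\tau\ge1$, the set $S$ has *error* $\alpha$ if

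$$r_S(v)\ge\tau-\alpha\ \text{ for all }v\in S,\qquad r_S(v)\le\tau+\alpha\ \text{ for all }v\notin S.$$

Labeling a node *Heavy* when some member of $S$ lies below it solves the heavy node problem with the same error.

**Differential privacy.** Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 2 ([Dwork and Roth, 2014]).** An algorithm is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close on any two datasets that differ by adding one record. The case $\delta=0$ is pure DP.

**Definition 3 (Solver).** An *interior point* of a multiset of integers is an integer between its minimum and maximum, inclusive. An *$(\varepsilon,\delta)$-solver of size $N$* for $[h]$ takes a multiset of $N$ elements of $[h]$ and always returns an interior point. Its output distributions must be $(\varepsilon,\delta)$-close on inputs that differ by replacing one element.

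Appendix A collects the standard facts that we use.

## 3 Related Work

**Private heavy hitters in trees.** Ghazi et al. [2023] classify heavy nodes in order to estimate all counts with mixed additive and multiplicative error. `Lumberjack` uses overlapping binary searches, so that a record enters only $O(\log h)$ tests. Bao et al. [2026] refine this search and obtain a $\log\log h$ dependence. Lebeda and Wu [2027] obtain error $O(\log|T|/\varepsilon)$ under pure DP. None of these works handles residuals.

Like `Lumberjack`, we bound the number of tests that a record can affect. Our pure DP algorithm borrows the antichain recursion of Lebeda and Wu. They use it to sample one exponential mechanism with fixed weights, whereas our weights depend on earlier selections.

**Sparse vector techniques.** On an ordered domain, Dwork et al. [2015] partition the data by restarting SVT after each cut. Kaplan et al. [2021] and Cohen and Lyu [2023] allow overlapping queries and charge each record only for the positive answers that it contributes to. This generality costs a factor $\log(1/\delta)$ in the noise, which we avoid.

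**Interior points.** Bun et al. [2015] proved that the interior point problem requires $\Omega(\log^*h)$ records. Building on the TreeLog algorithm of Kaplan et al. [2020], Cohen et al. [2023] showed that $\tilde O(\log^*h\cdot\log^2(1/\delta)/\varepsilon)$ records suffice. Our solver is a variant of TreeLog that makes a single random choice, in the style of the choosing mechanism of Beimel et al. [2013].

## 4 Private Algorithms for Hierarchical Heavy Hitters

Both algorithms visit the nodes in postorder. Initially every record is *live*. Selecting a node adds it to $S$ and deletes the live records below it. We write $r(v)$ for the current number of live records below $v$.

**Baseline.** One can compare $r(v)$ with $\tau$ at every node, using fresh noise. A record may survive about $\log(1/\delta)$ close comparisons, and the noise must grow by this factor. Moreover, the live count may stay just under the threshold for $h$ steps, which forces a further factor $\log(h/\delta)$. Running a heavy node algorithm repeatedly does not help directly, since a record can influence arbitrarily many rounds before it is deleted.

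### 4.1 Checkpoints and Delayed Cuts

**Overview.** Define the *jump* at $u$ as

$$j(u)=r(u)-\max_{c\text{ child of }u}r(c),$$

with $j(u)=r(u)$ at a leaf. Adding a record raises $j(u)$ by $0$ or $1$, and deleting records never raises it.

`Coppice` makes decisions only at nodes with a large jump, which we call *checkpoints*. The live count grows substantially at each checkpoint, so it cannot linger near the threshold. Between checkpoints, the count may creep far above $\tau$, but only along a path and in small steps. At the next checkpoint we go back and cut this path using the solver.

Each cut is made well below the top of the path and leaves many records behind. If these records later meet another large group, they create a checkpoint. They are therefore never again among the small steps that a solver inspects without deleting.

Fix $\varepsilon_0,\delta_0\in(0,1)$ and an $(\varepsilon_0,\delta_0)$-solver of size $N$ for $[h]$. Put

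$$\Delta=\lceil\ln(1/\delta_0)/\varepsilon_0\rceil,\qquad B=\max\{N,\Delta+2\}.$$

We use two primitives, each with fresh randomness.

- $\mathrm{Test}(q,t)$ draws $Z\in\{-\Delta,\dots,\Delta\}$ with probability proportional to $e^{-\varepsilon_0|Z|}$. It returns $\top$ if $q+Z\ge t$ and $\bot$ otherwise.
- $\mathrm{Cut}(c)$ considers the *stem*, the set of nodes $v$ below $c$ with $r(v)\ge\tau+B$. By Lemma 4, the stem is a path. For $t=\tau+B+1,\dots,\tau+B+N$, let $d_t$ be the largest depth of a stem node with $r(v)\ge t$. The primitive runs the solver on these $N$ depths and returns the stem node at the resulting depth.

```
Algorithm 1  Coppice(T, D, τ), for τ ≥ 5B

1  for each node u in postorder:
2      if u is the root or Test(j(u), 3B) = ⊤:    jump test; u is a checkpoint
3          for each child c of u:
4              while Test(r(c), τ + 11B) = ⊤:     trim test
5                  select Cut(c)
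6          if Test(r(u), τ) = ⊤: select u         final test
7  return the set S of selected nodes
```

**Analysis.** We state two lemmas here and prove them in Appendix B. Fix datasets $D$ and $D'=D+x$. A *step* is one call to a primitive. A *history* is a sequence of step outcomes, each possible under $D$ or under $D'$ given the earlier ones. A history determines the selected nodes and the next step. That step is *critical* if its outcome distributions under $D$ and $D'$ differ.

**Lemma 4.** *Along every history, the following hold for the live counts of both datasets.*

1. *Once a node $v$ has been processed, $r(v)<\tau+B$ if it is a checkpoint, and $j(v)<4B$ otherwise.*
2. *When $\mathrm{Cut}(c)$ is called, $r(c)>\tau+10B$ and the stem is a path starting at $c$. Each stem node has at most one child with live count at least $4B$.*
3. *The returned node $z$ satisfies $\tau+B\le r(z)<\tau+6B$. After $z$ is selected, $r(c)>4B$.*

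**Lemma 5.** *Along every history, the two outcome distributions of each step are $(\varepsilon_0,\delta_0)$-close, and at most ten steps are critical.*

For Lemma 5, follow the group of live records that travels upward with $x$. The record $x$ affects jump tests only while this group is small, and two critical jump tests make it large. Once a large group has passed a checkpoint, every later cut in a subtree containing it must delete it. Until that happens, its size rises by more than $2B$ per checkpoint, so it passes each threshold quickly.

**Theorem 6.** *Given an $(\varepsilon/10,\delta/10)$-solver of size $N$ for $[h]$, there is, for every tree of height $h$ and every $\tau$, an $(\varepsilon,\delta)$-DP algorithm whose output always has error*

$$17B=O\big(N+\log(1/\delta)/\varepsilon\big),$$

*where $0<\varepsilon\le1$ and $0<\delta\le1/2$. It uses $O(nh)$ time and at most $n/B$ calls to the solver.*

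*Proof.* Suppose first that $\tau\ge5B$, and run Algorithm 1. Privacy follows from Lemma 5 and Fact A.2.

Every selected node has live count above $\tau-B>0$ when it is selected. Hence nothing below it is selected later, and this live count is its residual.

Now let $v\notin S$. If $v$ has no selected ancestor, then $r_S(v)\le r_S(\mathrm{root})<\tau+B$. Otherwise let $a$ be its lowest selected ancestor and $c$ the child of $a$ toward $v$. Then $r_S(v)\le r_S(c)$, which is the live count of $c$ just before $a$ was selected. If $a$ was selected in line 5, this count is below $\tau+6B$ by Lemma 4. If $a$ was selected in line 6, the last trim test of $c$ returned $\bot$, so the count is below $\tau+12B$. The error is thus $12B$. For $\tau<5B$, we run the algorithm with threshold $5B$, which gives error $17B$.

Tests at empty nodes always return $\bot$, so only the $O(nh)$ nonempty nodes need to be visited. Each node stores its largest child when it is processed, and stems follow these pointers. A cut therefore takes $O(h+N)$ time besides the solver, and it deletes at least $B\ge N$ records. ∎

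Appendix C constructs the following solver. Recall that $\sigma=\max\{1,\log^*h-\log^*(1/\delta)\}$.

**Lemma 7.** *For $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is an $(\varepsilon,\delta)$-solver for $[h]$ of size*

$$O\Big(\frac\sigma\varepsilon\Big(\sigma+\log\frac1{\varepsilon\delta}\Big)\Big).$$

### 4.2 A Sparse Vector Technique for Trees under Pure DP

**Overview.** `Coppice` relies on bounded noise, which pure DP does not allow. We return to the baseline and give it a memory. Each unselected node passes a number $Z_v\ge1$ to its parent. This number is large when the group below $v$ has survived comparisons that it was likely to lose, and it makes later selections correspondingly less likely.

**Algorithm 2.** For each node $v$ in postorder:

1. Set $w_v=e^{\varepsilon(r(v)-\tau)}$ and $\Pi_v=\prod_{c\text{ child of }v}Z_c$, where an empty product is $1$.
2. With probability $w_v/(w_v+\Pi_v)$, select $v$ and set $Z_v=1$.
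3. Otherwise set $Z_v=w_v+\Pi_v$.

Disjoint subtrees use independent randomness, so the conflict identified by Lebeda et al. [2026] does not arise.

**Theorem 8.** *Algorithm 2 is $\varepsilon$-DP and uses $O(n+|T|)$ operations. Let $\beta\in(0,1)$ and $\alpha_0=\varepsilon^{-1}\ln(4|T|^2/\beta)$. If $\tau\ge2\alpha_0$, its output has error $\alpha_0$ with probability at least $1-\beta$. For smaller $\tau$, running it with threshold $2\alpha_0$ gives error $3\alpha_0$ with the same probability.*

*Proof.* We prove privacy here and accuracy in Appendix B. Fix an output $S$. Together with the dataset, it determines every $w_v$, $\Pi_v$ and $Z_v$. We have $\prod_v\Pi_v=\prod_{v\ne\mathrm{root}}Z_v$, and $Z_v=1$ for $v\in S$. Therefore

$$\Pr[S]=\prod_{v\in S}\frac{w_v}{w_v+\Pi_v}\prod_{v\notin S}\frac{\Pi_v}{Z_v}=\frac1{Z_{\mathrm{root}}}\prod_{v\in S}\frac{w_v}{\Pi_v\,(w_v+\Pi_v)}.$$

Add a record $x$. The only quantities that change lie on the path from $x$ to the first node $a\in S$ at or above it, or to the root if there is no such node. On this path, $w_v$ is multiplied by $e^\varepsilon$. Each path node has at most one affected child, so by induction $\Pi_v$ and $w_v+\Pi_v$ are multiplied by factors in $[1,e^\varepsilon]$.

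Exactly one factor of the last expression is affected: that of $a$, or else $1/Z_{\mathrm{root}}$. In both cases it changes by a ratio in $[e^{-\varepsilon},e^\varepsilon]$. ∎

### 4.3 A Matching Lower Bound for Every Tree

From now on, $T$ has at least two leaves and every internal node has at least two children. For a sufficiently small absolute constant $c_0>0$, we assume

$$0<\varepsilon\le1,\qquad 0\le\delta\le c_0\,\varepsilon^2\,2^{-\log^*h}.\tag{1}$$

Define

$$\alpha^*=\frac1\varepsilon\min\{\log|T|,\ \sigma\log(1/\delta)\},$$

where the minimum equals its first term when $\delta=0$. Selecting every node has error $\tau$, so only errors below $\tau$ are of interest.

**Lemma 9.** *Assume (1). If an $(\varepsilon,\delta)$-DP algorithm has integer error $\alpha<\tau$ with probability at least $2/3$ on every dataset, then $\alpha+1=\Omega(\alpha^*)$.*

The proof, in Appendix D, uses a packing argument on the leaves and an interior point instance on a longest path.

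**Theorem 10.** *Assume (1). For every tree $T$ as above and every $\tau$, some $(\varepsilon,\delta)$-DP algorithm finds hierarchical heavy hitters with error $O(\alpha^*)$ with probability at least $2/3$. Every such algorithm with error $\alpha<\tau$ has $\alpha+1=\Omega(\alpha^*)$. For $\delta>0$, error $O(\sigma\log(1/\delta)/\varepsilon)$ is attained with probability one.*

*Proof.* Theorem 8 gives the first term of $\alpha^*$. For $\delta>0$, condition (1) implies that $\sigma$ and $\log(1/\varepsilon)$ are at most $\log(1/\delta)$. Replacing $\delta$ by $\delta/10$ does not increase $\sigma$. Theorem 6 and Lemma 7 therefore give the second term. The lower bound is Lemma 9, since residuals are integers and $\alpha$ may be rounded down. ∎

**Comparison with prior work.** Table 1 lists the bounds for one tree. In each privacy model, our bound for HHH is asymptotically at least as good as the earlier bounds with the same dependence on the height, including those for the easier heavy node problem.

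| Work | Problem | Privacy | Error times $\varepsilon$ |
|---|---|---|---|
| Lebeda et al. [2026] | heavy nodes | approximate | $\tilde O(\sqrt{\log h}\,\log(1/\delta))$ |
| Bao et al. [2026] | heavy nodes | approximate | $O(\log(1/\delta)(\log(1/\delta)+\log\log h))$ |
| Biswas et al. [2026] | HHH | approximate | $\tilde O(\log(1/\delta)\log(h/\delta))$ |
| **Theorem 10** | **HHH** | approximate | $O(\sigma\log(1/\delta))$ |
| Lebeda and Wu [2027] | heavy nodes | pure | $O(\log\lvert T\rvert)$ |
| **Theorem 8** | **HHH** | pure | $O(\log\lvert T\rvert)$ |

*Table 1: Error with constant success probability, under (1).*

## 5 Applications to Tree Counts and Decision Trees

**Releasing all counts.** Once $S$ is public, each record contributes to at most one residual of a selected node. Counting on the tree therefore reduces to a flat histogram.

**Corollary 11.** *Assume (1) with $\delta>0$, and let $\eta,\beta\in(0,1/2]$ and $n\ge2$. Each of the following guarantees can be attained under $(\varepsilon,\delta)$-DP, simultaneously for all nodes $v$.*

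1. *With probability one, $\mathrm{count}(v)$ is estimated within $\eta\,\mathrm{count}(v)+O\big((\sigma+1/\eta)\log(1/\delta)/\varepsilon\big)$.*
2. *With probability $1-\beta$, it is estimated within $O\big((\sigma\log(1/\delta)+\log n\log(n/\beta))/\varepsilon\big)$.*

*Proof.* Spend half of the budget on `Coppice`, and let $\alpha$ be its error. The sum of $r_S(u)$ over selected nodes $u$ below $v$ is within $\tau+\alpha$ of $\mathrm{count}(v)$.

For part 1, let $\Delta'=\lceil2\ln(2/\delta)/\varepsilon\rceil$ and $\tau=\alpha+\lceil\Delta'/\eta\rceil$. Release each selected residual with the noise of Fact A.1, bounded by $\Delta'$. Every such residual is at least $\Delta'/\eta$, so its relative error is at most $\eta$.

For part 2, let $\tau=\alpha+1$, so that $|S|\le n$. The selected nodes below $v$ are consecutive in postorder. The binary tree mechanism [Dwork et al., 2010; Chan et al., 2011] releases all interval sums of at most $n$ histogram entries under $\varepsilon/2$-DP, with error $O(\log n\log(n/\beta)/\varepsilon)$ with probability $1-\beta$. ∎

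Part 1 reduces the logarithmic dependence on $h$ in Ghazi et al. [2023] to $\log^*h$, with no dependence on $n$.

**Cells with a minimum size.** `Lumberjack` ensures that split nodes are well populated, but their children can be almost empty. Its authors identify such leaves as an obstacle for regression, because their private means are noisy. Residuals give a different partition. Define the *cell* of $v\in S$ as its region minus the regions of its selected proper descendants.

**Corollary 12.** *Run `Coppice` on a public binary decision tree, with error $\alpha$. Every cell contains at least $\tau-\alpha$ records, the cell of an internal node contains at most $2(\tau+\alpha)$, and at most $\tau+\alpha$ records lie outside all cells.*

*Proof.* The cell of $v$ contains $r_S(v)$ records. For internal $v$, this is the sum of the residuals of its unselected children. Records outside all cells form the residual of an unselected root. Now apply Definition 1. ∎

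## 6 Conclusion

Although one record can change arbitrarily many exact hierarchical heavy hitters, an approximate solution needs to depend on it only a constant number of times. This yields the optimal error on every tree under approximate DP. A telescoping form of SVT does the same under pure DP.

Our results are theoretical. We have not optimized the constants of `Coppice`, and we do not claim that it improves on `Lumberjack` numerically at moderate heights. Theorem 6 holds without condition (1), but our explicit tight bound uses it. It also remains open whether the error of Theorem 8 can be attained in time $O(nh)$, as Lebeda and Wu [2027] do for heavy nodes.

## A Additional Preliminaries

**Fact A.1 (Truncated noise).** For the noise $Z$ of $\mathrm{Test}$, the distributions of $Z$ and $Z+1$ are $(\varepsilon_0,\delta_0)$-close. Indeed, their masses differ by a factor at most $e^{\varepsilon_0}$ on the common support, and an endpoint has mass at most $e^{-\varepsilon_0\Delta}\le\delta_0$.

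**Fact A.2 (Composition).** Suppose that, along every history of two sequential processes, the next-step distributions are $(\varepsilon_0,\delta_0)$-close and differ at no more than $k$ steps. Then the transcripts are $(k\varepsilon_0,k\delta_0)$-close.

This is basic adaptive composition [Dwork and Roth, 2014]. A simulator that knows both processes samples the identical steps itself. It makes at most $k$ private queries to the bit that specifies the process.

**Fact A.3 (Group privacy).** If $M$ is $(\varepsilon,\delta)$-DP and $D,D'$ differ by $g$ additions or removals, then

$$\Pr[M(D)\in E]\le e^{g\varepsilon}\big(\Pr[M(D')\in E]+\delta/\varepsilon\big).$$

## B Proofs Deferred from Section 4

The input $q$ of a test differs by at most one between $D$ and $D'$, and $B\ge\Delta+2$. So in any history, for both datasets,

$$\top\ \Rightarrow\ q>t-B,\qquad \bot\ \Rightarrow\ q<t+B.\tag{2}$$

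At a critical test, each outcome is possible under at least one dataset. Hence the two inputs differ, and both lie in $(t-B,t+B)$.

**Proof of Lemma 4.** We use induction along the history. By (2), part 1 holds when the processing of $v$ ends; a selected checkpoint has $r(v)=0$. It persists because deletions increase neither $r$ nor $j$.

A call to $\mathrm{Cut}(c)$ follows a positive trim test, so $r(c)>\tau+10B$. All nodes below $c$ have been processed. By part 1, stem nodes are not checkpoints, and so they have jump below $4B$. Every child other than a largest one has live count at most the jump. Thus each stem node has at most one child with live count at least $4B$. Live counts are monotone along paths and $\tau+B\ge4B$, so the stem is a path starting at $c$. In particular, $\mathrm{Cut}(c)$ is well defined for both datasets.

Consider a dataset under which the outcome $z$ is possible. The depth of $z$ lies between $d_{\tau+B+N}$ and $d_{\tau+B+1}$. So $r(z)\ge\tau+B+1$, and each child of $z$ has live count below $\tau+B+N$. For either dataset, it follows that $r(z)\ge\tau+B$ and that each child has live count at most $\tau+2B$. Since $j(z)<4B$, we get $r(z)<\tau+6B$. Subtracting this from $r(c)>\tau+10B$ completes part 3. ∎

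**Proof of Lemma 5.** Primes denote quantities under $D'$.

*Closeness.* For tests, apply Fact A.1. For a cut, let $P'$ be the stem under $D'$, which contains the stem under $D$. Assign to each live record below $c$ the depth of its deepest ancestor in $P'$. For either dataset, $d_t$ is the $t$-th largest assigned depth.

The list of assigned depths for $D'$ has at most one extra element. The two windows of $N$ consecutive order statistics therefore differ by at most one replacement, and the solver's outputs are close. Both outputs are converted into nodes by the same map, given by $P'$.

*Loads.* A step can be critical only while $x$ is live and lies below the node being tested or cut. Consider a node $u$ on the path from $x$ to the root, with $x$ live when its processing begins. Let $c$ be its child toward $x$. Define:

- $\mathrm{in}(u)$ as $r'(c)$ at that moment, or $0$ if $u$ is a leaf;
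- $\mathrm{out}(u)$ as $r'(u)$ after any trimming at $u$ and before its final test.

If $x$ survives the processing of $u$, then $\mathrm{out}(u)$ equals the incoming load of its parent. Writing $j'(u)$ for the jump when processing begins, we have three facts.

- **(F1)** If no cut is made at $u$, then $\mathrm{out}(u)\ge\mathrm{in}(u)+j'(u)$.
- **(F2)** If some cut is made at $u$, then $\mathrm{out}(u)>4B$.
- **(F3)** If $u$ is a checkpoint other than the root and $\mathrm{Cut}(c)$ is not called, then $\mathrm{out}(u)>\mathrm{in}(u)+2B$.

Fact (F1) follows from the definition of the jump, and (F2) from Lemma 4(3). For (F3), the live records below $u$ but not below $c$ initially number at least $j'(u)>2B$. If another child is trimmed, that child alone retains more than $4B$.

*Jump tests: at most two are critical.* A critical jump test has $2B<j'(u)<4B$. Suppose that also $r'(c)\ge4B$. Then $c$ is the largest child under $D'$, and every other child has live count at most $4B-1\le r(c)$. So $c$ is a largest child under $D$ too, and $j(u)=j'(u)$, a contradiction.

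Hence a critical jump test has $\mathrm{in}(u)<4B$. By (F1) and (F2), the load capped at $4B$ never decreases, and it reaches $4B$ after two critical jump tests.

*The anchor: at most four other steps are critical.* Among the nodes under consideration, let $a$ be the first checkpoint with $\mathrm{out}(a)\ge4B$. At earlier checkpoints there is no cut, by (F2), and both loads are below $4B\le\tau-B$. Their trim tests and final tests are therefore not critical. If $a$ does not exist, we are done.

At $a$ there is one final test. Successive trim tests of $c$ have inputs that decrease by at least $\tau+B>2B$, so at most one is critical.

Consider the first critical call to $\mathrm{Cut}(c)$. For some $t\le\tau+2B$ we have $d'_t>d_t$. The node $y\in P'$ at depth $d'_t$ then has $r'(y)=t>r(y)$, so $x$ lies below $y$. If $x$ survives this cut, the selected node is a proper descendant of $y$, and afterward $r'(y)\le B$. Stems only shrink during the loop. The next cut, if there is one, therefore selects a node of $P'$ above $y$ and deletes $x$. So at most two cuts are critical at $a$.

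*After the anchor: at most four other steps are critical.* Suppose that $x$ survives the processing of $a$. Then $4B\le r'(a)<\tau+B$. By Lemma 4(3), no later cut selects a node below $a$. Thus $r'(a)$ stays unchanged until $x$ is deleted.

Suppose that $\mathrm{Cut}(c)$ is later called with $x$ live and below $c$. Every node on the path from $c$ to $a$ has live count at least $4B$ under $D'$. By Lemma 4(2), the stem $P'$ follows this path, and it stops before reaching $a$. The cut therefore deletes $x$. So at most one such cut occurs.

Until then, loads do not decrease, and (F3) applies at every checkpoint other than the root. The incoming loads at successive checkpoints differ by more than $2B$, so at most one trim test is critical. For the same reason, at most one final test below the root is critical. The final test at the root adds one more step.

The total is at most $2+4+4=10$. ∎

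**Proof of accuracy in Theorem 8.** Put $m=|T|$, $K=4m^2/\beta=e^{\varepsilon\alpha_0}$ and $\gamma=e^{-\varepsilon\tau}\le K^{-2}$. When $v$ is processed, its live count is its final residual.

Since $\Pi_v\ge1$, a node with residual below $\tau-\alpha_0$ is selected with conditional probability at most $w_v\le1/K$. These errors have total probability at most $m/K$.

For the other errors, let $U_v$ be the set of proper descendants of $v$ that can be reached from $v$ through unselected nodes and are themselves unselected. Expanding the recursion gives

$$\Pi_v=\sum_{A}\prod_{u\in A}w_u,$$

where $A$ ranges over the antichains of $U_v$, that is, its subsets containing no ancestor–descendant pair. Write $\Pi_v=1+Y_v+Q_v$, separating the antichains of size $0$, size $1$, and size at least $2$.

The nodes of an antichain hold disjoint sets of live records. An antichain of size $k$ therefore has weight at most $\gamma^ke^{\varepsilon r(v)}=\gamma^{k-1}w_v$. Since $m\gamma\le1/2$,

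$$Q_v\le w_v\sum_{k\ge2}m^k\gamma^{k-1}\le2m^2\gamma\,w_v\le w_v/K.$$

Let $X_v=0$ if $v$ is selected, and $X_v=w_v+Y_v$ otherwise. Then $Y_v=\sum_cX_c$, summing over the children of $v$. Put $\bar X_v=\min\{X_v,K\}$. Conditioned on all earlier decisions,

$$\mathbb E[\bar X_v\mid\text{past}]=\frac{1+Y_v+Q_v}{w_v+\Pi_v}\min\{w_v+Y_v,K\}\le\min\{1+Y_v,K\}+\frac{KQ_v}{w_v}\le2+\sum_c\bar X_c.$$

The first inequality uses that $1+Y_v$ and $w_v+Y_v$ are both at most $w_v+\Pi_v$. By induction on the subtree, $\mathbb E\bar X_v\le2m$.

An unselected node with residual above $\tau+\alpha_0$ has $\bar X_v=K$. By Markov's inequality and a union bound, such a node exists with probability at most $2m^2/K$. The total failure probability is at most $3m^2/K<\beta$. The claim for small $\tau$ follows from Definition 1. ∎

## C The Interior Point Solver (Lemma 7)

Let $W_0=\max\{16,\lceil1/\delta\rceil\}$ and $f(W)=\lceil\log W\rceil+1$. Let $R(W)$ be the number of applications of $f$ needed to bring $W$ to at most $W_0$. Since $f(f(W))\le\log W$ for $W\ge16$, we have $R(h)\le2\sigma+2$.

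**Claim.** *Fix an integer $L\ge1$. For every $W$, with $R=R(W)$, there are scores $s_A(z)\ge0$, defined for multisets $A$ over $[W]$ and integers $z$, such that:*

1. *adding an element to $A$ changes each score by at most $1$;*
2. *if $s_A(z)>0$, then $z$ is an interior point of $A$;*
3. *at most $4^R(|A|+W_0)-|A|$ integers have positive score;*
4. *if $|A|\ge(4R+2)L$, then some score is at least $L$.*

*Proof.* Let $p_A(z)$ be the smaller of the number of elements of $A$ that are at most $z$ and the number that are at least $z$. For $R=0$, take $s_A=p_A$. Property 4 holds at a median, and the other properties are immediate.

For $R\ge1$, place $[W]$ in order on the leaves of a complete binary tree with depths in $[f(W)]$. Let $j_A(v)$ be the jump of $v$ for the counts of $A$, and let $b(A)=\max_vj_A(v)$. We set $s_A=\max\{s^1_A,s^2_A\}$ for two scores defined below. Empty maxima are $0$.

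The *middle* of an internal node is the last leaf of its left child, and the middle of a leaf is the leaf itself. Let $s^1_A(z)$ be the largest $j_A(v)$ over nodes $v$ with middle $z$. This score satisfies properties 1 and 2, and it is positive at no more than $2|A|$ points.

If $b(A)>2L$, set $s^2_A=0$. Otherwise the nodes with count above $2L$ form a possibly empty path of internal nodes, the *spine*. For $2L<t\le|A|-2L$, let $e_t$ be the largest depth of a node with count at least $t$. Let $\Phi(A)$ be the multiset of these depths. It lies in $[f(W)]$, so its scores are defined by induction. Set

$$s^2_A(z)=\max_v\ \min\big\{s_{\Phi(A)}(\mathrm{depth}(v)),\ 2L-b(A),\ p_A(z)\big\},$$

where $v$ ranges over spine nodes having a child whose first or last leaf is $z$.

*Property 1.* Let $A'$ be $A$ with one element added. If $b(A')>2L$, then $b(A)\ge2L$, and both second scores vanish. Otherwise the spine of $A'$ contains that of $A$. Assign to each element the depth of its deepest ancestor on the spine of $A'$; if this spine is empty, there is nothing to prove. For either multiset, $\Phi$ consists of the assigned depths with the $2L$ largest and $2L$ smallest removed. Hence $\Phi(A')$ is $\Phi(A)$ with at most one element added.

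We may take both maxima over the spine of $A'$. Its extra nodes are deeper than every element of $\Phi(A)$, so they contribute $0$ for $A$. Each of the three terms then changes by at most $1$.

*Properties 2 and 3.* The term $p_A(z)$ gives property 2. Each depth with positive score contributes at most four points. If $K_R$ bounds the number of positive scores for multisets of size at most $|A|$, we may thus take $K_0=W_0$ and $K_R=2|A|+4K_{R-1}$. This gives property 3.

*Property 4.* If $b(A)\ge L$, the first score suffices. Otherwise, $|\Phi(A)|=|A|-4L$, so by induction some depth $\ell$ has $s_{\Phi(A)}(\ell)\ge L$. By property 2,

$$e_{|A|-2L}\le\ell\le e_{2L+1}.$$

There is therefore a spine node at depth $\ell$. Its larger child contains more than $L$ elements and fewer than $|A|-2L$. At least $L$ elements lie on one side of this child, and the child's extreme leaf $z$ on that side has $p_A(z)\ge L$. As $2L-b(A)>L$, we get $s^2_A(z)\ge L$. ∎

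**Proof of Lemma 7.** Let $R=R(h)$, $N=(4R+2)L$ and $K=4^R(N+W_0)$. Choose

$$L=O\Big(\frac1\varepsilon\Big(\sigma+\log\frac1{\varepsilon\delta}\Big)\Big)$$

large enough that $Ke^{-\varepsilon L/4}\le\delta/4$. The solver samples $z$ among the points of positive score, with probability proportional to $e^{\varepsilon s_A(z)/4}$. By properties 2 and 4, it always returns an interior point.

Let $A,A'$ differ by one replacement, so that their scores differ by at most $2$. Consider the two exponential mechanisms [McSherry and Talwar, 2007] with the same weights, but on the union of the two supports. They are $(\varepsilon,0)$-close. By properties 3 and 4, each is within total variation distance $Ke^{-\varepsilon L/4}\le\delta/4$ of the corresponding solver output. The solver outputs are therefore $(\varepsilon,(1+e^\varepsilon)\delta/4)$-close, and $1+e^\varepsilon<4$. ∎

## D Proof of the Lower Bound (Lemma 9)

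By (1), we have $\delta/\varepsilon\le\sqrt\delta$.

**Packing on the leaves.** We use a standard packing argument [Hardt and Talwar, 2010]. The tree has $\ell\ge\max\{2,|T|/2\}$ leaves. Let $D$ contain $\tau-\alpha-1$ records at each leaf, and let $D_x$ contain $2\alpha+2$ additional records at the leaf $x$.

In every accurate output for $D_x$, the only selected leaf is $x$. These $\ell$ events are disjoint, so one of them has probability at most $1/\ell$ under $D$. Fact A.3 gives

$$\frac23\le e^{(2\alpha+2)\varepsilon}\Big(\frac1\ell+\sqrt\delta\Big).$$

For small $c_0$, it follows that $\alpha+1=\Omega(\min\{\log|T|,\log(1/\delta)\}/\varepsilon)$. This proves the lemma when $\delta=0$ or $\sigma=1$. Assume from now on that $\delta>0$ and $\sigma\ge2$.

**Reduction from interior points.** Let $v_0,\dots,v_{h-1}$ be a longest root-to-leaf path. For $i<h-1$, choose a leaf $x_i$ below $v_i$ but not below $v_{i+1}$, and let $x_{h-1}=v_{h-1}$.

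Given a multiset $A$ over $[h]$, create a record $x_a$ for each $a\in A$ and add $\tau-\alpha-1$ records at $x_{h-1}$. Run the HHH algorithm, and return the largest $i$ such that a selected node lies below $v_i$, or $0$ if there is none. This procedure is $(\varepsilon,\delta)$-DP.

Suppose that $|A|\ge2\alpha+2$ and that the HHH output is accurate. For $i\le\min A$, we have $\mathrm{count}(v_i)>\tau+\alpha$, so some node below $v_i$ is selected. For $i>\max A$, we have $\mathrm{count}(v_i)<\tau-\alpha$, so none is. The procedure therefore finds an interior point with probability at least $2/3$.

**Hard interior point instances.** We use the construction of Bun et al. [2015], with each planted record repeated (see also Vadhan [2017]). Let

$$g=\Big\lfloor\frac{\ln(1/\delta)}{4\varepsilon}\Big\rfloor,\qquad b=\lceil1/\delta\rceil,\qquad \xi=2\delta^{1/4},\qquad W_1=b,\qquad W_{i+1}=b^{W_i}.$$

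Suppose that a uniform symbol in $[b]$ is independent of a dataset once $g$ specified records are removed. Averaging Fact A.3 shows that an $(\varepsilon,\delta)$-DP algorithm guesses the symbol with probability at most

$$e^{g\varepsilon}(1/b+\sqrt\delta)\le\xi.\tag{3}$$

We claim that there is a distribution on multisets of size $ig$ over $[W_i]$ on which every $(\varepsilon,\delta)$-DP algorithm finds an interior point with probability at most $i\xi$. For $i=1$, take $g$ copies of a uniform element and apply (3).

For the induction step, identify $[W_{i+1}]$ with the strings of length $W_i$ over $[b]$, in lexicographic order. Draw $A$ from the $i$-th distribution and an independent uniform string $y$. The new multiset contains $g$ copies of $y$. For each $a\in A$, it also contains the first $a$ symbols of $y$ padded with zeros.

Run any $(\varepsilon,\delta)$-DP algorithm on this multiset, and let $k$ be the length of the longest common prefix of its output and $y$. If the output is an interior point, then $k\ge\min A$. There are two cases.

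- The randomized map from $A$ to $k$ is $(\varepsilon,\delta)$-DP. Hence $\min A\le k\le\max A$ has probability at most $i\xi$.
- If $k>\max A$, the output reveals symbol $\max A+1$ of $y$. Only the $g$ copies depend on this symbol, so by (3) this has probability at most $\xi$.

This proves the claim.

Since $\log\log W_{i+1}\le W_i$, we have $\log^*W_i\le\log^*(1/\delta)+2i-2$. For $i=\lceil\sigma/2\rceil$, this is less than $\log^*h$, so $W_i\le h$. By (1), $i\le\log(1/\delta)$, and thus $i\xi<2/3$ for small $c_0$. The reduction would contradict the claim if $2\alpha+2\le ig$. Therefore

$$2\alpha+2>ig=\Omega\big(\sigma\log(1/\delta)/\varepsilon\big).\qquad∎$$
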